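# THE COST OF FINDING GENERALIZED SOLUTIONS OF CONVEX VECTOR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Let $U$ be the unit ball of the Euclidean space $X=\mathbb R^d$, and let $Y$ be a $K$-space with a strong unit $\mathbf 1$, realized as $C(Q)$. Let $F:X\to Y$ be a convex operator with $|Fx-Fx'|\le|x-x'|\mathbf 1$. Its coordinates $f_q(x)=(Fx)(q)$ are then 1-Lipschitz convex functions. We consider the program

$$x\in U,\qquad Fx\to\inf .$$

Following Kutateladze and Fel'dman [1], we call $U^*\subset U$ a *generalized solution* if $\inf F(U^*)=\inf F(U)$, and we call its points *limiting factors*. Proposition 5 of [1] characterizes the $n$-point generalized solutions by means of positive multipliers with $\alpha_1+\dots+\alpha_n=I_Y$. Its authors conclude that the search for limiting factors can be reduced to a convex vector program, and they make no claim about the cost. This note shows that no such reduction can be efficient, even when there are two limiting factors and the value of the program is known.

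Denote by $\mathcal F_n$ the class of operators as above for which $\inf F(U)=0$ and some generalized solution has at most $n$ points. As in [2], a method learns about $F$ through *calls*. A call at $x$ returns $Fx$ and the subdifferential $\partial_x(F)$. A method may be adaptive and randomized. It must make a call at each point of its answer, and it must succeed with probability at least $1/2$ for every $F\in\mathcal F_n$.

**Problem 1.** Find $x_1,\dots,x_n\in U$ with $Fx_1\wedge\dots\wedge Fx_n\le\varepsilon\mathbf 1$.

**Problem 2.** Find a finite set $W\subset U$, of any size, with $\inf F(W)\le\varepsilon\mathbf 1$.

Let $N_1(n,\varepsilon)$ and $N_2(n,\varepsilon)$ be the least numbers of calls that suffice for these problems for all $X$ and $Y$. Throughout, $c$ and $C$ are positive absolute constants, and "small $\varepsilon$" means $0<\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0$.

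For $n=1$, both problems take at most $\varepsilon^{-2}+1$ calls. For small $\varepsilon$ we prove that

$$\exp(c\varepsilon^{-2})\le N_1(2,\varepsilon)\le\exp(C\varepsilon^{-2}),\tag{1}$$

$$N_2(2,\varepsilon)\ge\exp(c\varepsilon^{-1/3}),\qquad N_2(3,\varepsilon)\ge\exp(c\varepsilon^{-1/2}),\tag{2}$$

$$n^{c/\varepsilon}\le N_2(n,\varepsilon)\le n^{C/\varepsilon}\qquad(n\ge\varepsilon^{-2}).\tag{3}$$

The examples for (1) and (2) have $d\le\varepsilon^{-2}$ and $Y=\mathbb R^m$. In terms of $m$, at an accuracy of order $\log^{-3}m$, Problem 2 with two limiting factors can require $m/\log^7m$ calls. Up to logarithmic factors, this is the cost of minimizing all the coordinates one at a time. The upper bound in (3) holds for every $n\ge2$. We do not determine the best exponents in (2).

For $n=1$ and known value, a bound $O(\varepsilon^{-2})$ independent of the number of objectives appears in [3]. Serving many objectives with a few points has been studied algorithmically in [4] and [5]. By Megiddo's theorem on covering with two balls [6], it is NP-hard to decide whether two limiting factors suffice. Such hardness concerns answers of a prescribed size and says nothing about the number of calls. We know of no earlier superpolynomial lower bound on the number of calls for either problem. The main difficulty lies in (2): two points must serve all the objectives, while every list that a method can find, however it is chosen, must be very long.

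**1.** We begin with two auxiliary assertions. The first is the classical step of the relaxation method.

**Proposition 1.** *Let $V$ be a closed convex subset of a Euclidean space, and let $f$ be a convex function on that space. Suppose that $x^*,z\in V$, $f(x^*)\le0$ and $f(z)>\eta>0$. Let $g$ be a subgradient of $f$ at $z$ with $|g|\le1$, and let $z'$ be the projection of $z-\eta g$ onto $V$. Then*

$$|z'-x^*|^2<|z-x^*|^2-\eta^2 .$$

*Proof.* We have $\langle g,z-x^*\rangle>\eta$. Expand $|z-\eta g-x^*|^2$ and use the fact that projection does not increase distances. ∎

We call the passage from $z$ to $z'$ an *$\eta$-step for $f$*. Unless stated otherwise, $V=U$.

For $F\in\mathcal F_1$, start at $0$ and make $\varepsilon$-steps for any coordinate that exceeds $\varepsilon$. This solves Problem 1 in at most $\varepsilon^{-2}+1$ calls.

The same procedure works for $F\in\mathcal F_n$ if the multipliers of a generalized solution are supplied. The convex operator $(x_1,\dots,x_n)\mapsto\sum\alpha_kFx_k$ is 1-Lipschitz, majorizes $Fx_1\wedge\dots\wedge Fx_n$, and vanishes at a point of $V=U^n$. Hence $n(n\varepsilon^{-2}+1)$ calls suffice. The exponential costs in (1)–(3) therefore arise from not knowing the multipliers.

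The second assertion uses a wall function, a device from lower bounds for parallel convex minimization [7]. For $0<r<1$ and $a=(a_1,\dots,a_n)\in U^n$, put

$$w_a(x)=\operatorname{dist}\bigl(x,\operatorname{conv}(rU\cup\{a_1,\dots,a_n\})\bigr),\qquad w_0(x)=(|x|-r)^+ .$$

These functions are convex and 1-Lipschitz. We say that $x$ *detects* $a$ if $x\ne0$ and $\langle a_k,x\rangle\ge r|x|$ for some $k$.

**Proposition 2.** *If $x$ does not detect $a$, then $w_a=w_0$ near $x$.*

*Let $F_ax=\Phi(x,w_a(x))$ and $F_0x=\Phi(x,w_0(x))$ be convex operators, where $\Phi$ is fixed. Let $a$ be random, and suppose that every fixed $x$ detects $a$ with probability at most $\beta$. Then a method making at most $T$ calls to $F_a$ makes a call at a detecting point with probability at most $T\beta$.*

*Proof.* Clearly $0\le w_a\le w_0$, and both functions vanish near $0$. The nonzero points that do not detect $a$ form an open set. For such a point $x$, the convex hull defining $w_a$ lies in the half-space $\{z:\langle z,x/|x|\rangle\le r\}$. Hence $w_a(x)\ge|x|-r$, which proves the first claim.

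Now fix the random choices of the method and run it on $F_0$. On any operator outside its class, we halt the method after $T$ calls or when its rules give no instruction. The points of this run do not depend on $a$, so with probability at least $1-T\beta$ none of them detects $a$. In that event, induction on the calls shows that the run on $F_a$ is the same. ∎

This proof, and with it all our lower bounds, remains valid if a call returns the whole germ of $F$ at $x$. Our upper bounds are deterministic and use only one element of each subdifferential.

We also use two standard inequalities for a uniformly distributed $\sigma\in\{-1,1\}^t$. Hoeffding's inequality states that $\mathsf P(\langle\sigma,v\rangle\ge\lambda)\le e^{-\lambda^2/2}$ for $|v|=1$ and $\lambda\ge0$. With $\sigma^J=\prod_{j\in J}\sigma_j$, Bonami's inequality (see [8]) states that

$$\Bigl(\mathsf E\Bigl|\sum_Jy_J\sigma^J\Bigr|^p\Bigr)^{1/p}\le\Bigl(\sum_J(p-1)^{|J|}y_J^2\Bigr)^{1/2},\qquad p\ge2.\tag{4}$$

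**2.** Consider first Problem 1, in which the answer may have no more points than the generalized solution.

**Proposition 3.** *The estimates (1) hold for small $\varepsilon$.*

*Proof.* For the upper bound we branch, as in the clustering algorithm of [9]. Build a binary tree of pairs with root $(0,0)$. At a vertex $(z_1,z_2)$, call at both points. If the pair is not an answer, choose $q$ with $f_q(z_1)>\varepsilon$ and $f_q(z_2)>\varepsilon$. The two children are obtained by making an $\varepsilon$-step for $f_q$ from $z_1$ or from $z_2$.

Let $\{x_1^*,x_2^*\}$ be a generalized solution. Each $f_q$ vanishes at one of its points. Along some branch, therefore, $\sum|z_k-x_k^*|^2$ decreases by more than $\varepsilon^2$ at every level. This sum is initially at most $2$, so an answer occurs at depth at most $2\varepsilon^{-2}$.

For the lower bound take $d=\lfloor(4\varepsilon)^{-2}\rfloor$, $r=1/4$ and $a=(\sigma/\sqrt d,-\sigma/\sqrt d)$, with $\sigma$ uniform in $\{-1,1\}^d$. Let $F_a$ have the coordinates

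$$w_a(x),\qquad (d^{-1/2}-x^{(j)})^+,\qquad(d^{-1/2}+x^{(j)})^+\qquad(j=1,\dots,d),$$

where $x^{(j)}$ is the $j$th entry of $x$. Each coordinate vanishes at $a_1$ or at $a_2$, so $F_a\in\mathcal F_2$.

In a correct answer, for every $j$, one of the two points has $j$th entry at least $3/(4\sqrt d)$ and the other has $j$th entry at most $-3/(4\sqrt d)$. Both points thus have norm at least $3/4$, and $w_0\ge1/2>\varepsilon$ at both. But $w_a\le\varepsilon$ at one of them, so that point detects $a$. By Hoeffding's inequality, Proposition 2 applies with $\beta=2e^{-d/32}$. It gives $T\ge e^{d/32}/4$. ∎

**3.** The preceding example is easy for Problem 2: any two opposite vertices of the cube $[-d^{-1/2},d^{-1/2}]^d$, together with the origin, form a generalized solution. We now need examples in which every nondetecting point serves only a few coordinates. The choice $r=\sqrt\varepsilon$ below is modeled on Matoušek's lower bound for weak nets [10].

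**Proposition 4.** *Let $0<\varepsilon<1$ and $\beta>0$. Let $u\in U$ and $a\in U^n$ be independent random elements taking finitely many values. Suppose that*

(i) $\mathsf P(\max_k\langle a_k,u\rangle<3\varepsilon)\le\beta$;

(ii) *for every unit vector $v$,*

$$\mathsf P(\langle u,v\rangle\ge\sqrt\varepsilon/2)\le\beta,\qquad\mathsf P(\max_k\langle a_k,v\rangle\ge\sqrt\varepsilon/2)\le\beta .$$

*Put $l=\lceil d\log(5/\sqrt\varepsilon)\rceil$. Then, for every positive integer $m\le1/(20\beta)$, Problem 2 on $\mathcal F_n$ with $X=\mathbb R^d$ and $Y=\mathbb R^m$ requires more than $m/l$ calls.*

*Proof.* Put $r=\sqrt\varepsilon$ and draw independent copies $u_1,\dots,u_m$ of $u$. The unit sphere has an $r/2$-net with at most $(5/r)^d\le e^l$ points. The probability that some net point $v$ satisfies $\langle u_i,v\rangle\ge r/2$ for at least $l$ indices is at most

$$e^l(m\beta)^l\le(e/20)^l<1/2 .$$

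Given $u_1,\dots,u_m$, consider the probability over $a$ that $\max_k\langle a_k,u_i\rangle<3\varepsilon$ for some $i$. Its mean is at most $m\beta\le1/20$, so it exceeds $1/10$ with probability at most $1/2$. We can therefore fix $u_1,\dots,u_m$ with two properties:

(a) for every $x\ne0$, fewer than $l$ indices satisfy $\langle u_i,x\rangle\ge r|x|$;

(b) with probability at least $9/10$, we have $\max_k\langle a_k,u_i\rangle\ge3\varepsilon$ for all $i$.

Let $F_a$ have the coordinates

$$f_i(x)=\max\{3\varepsilon-\langle u_i,x\rangle,\ w_a(x)\},\qquad i=1,\dots,m .$$

They are nonnegative, and in the event (b) each of them vanishes at some $a_k$. In that event $F_a\in\mathcal F_n$. A correct method thus succeeds on the random operator $F_a$ with probability at least $9/20$.

Suppose that $x$ does not detect $a$ and that $f_i(x)\le\varepsilon$. Then $\langle u_i,x\rangle\ge2r^2$ and $|x|\le r+\varepsilon\le2r$. It follows that $x\neq0$ and $\langle u_i,x\rangle\ge r|x|$. By (a), this happens for fewer than $l$ indices.

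A method with $T\le m/l$ calls can therefore succeed only by calling at a detecting point. By (ii) and Proposition 2, this has probability at most $T\beta\le1/20$, a contradiction. ∎

The obstacle for $n=2$ is condition (i). With random sign vectors and $a_2=-a_1$, it fails because of the slab $|\langle a_1,u\rangle|<3\varepsilon$. We remove the slab with the polynomial $s(s-1)^2$. It is nonnegative on the whole half-line $s\ge0$, yet its mean is $-2$ for a normalized sum of random signs.

**Proposition 5.** *For small $\varepsilon$ the estimates (2) hold, already with $d\le\varepsilon^{-2}$ and finite-dimensional $Y$.*

*Moreover, for every sufficiently large $m$ there are $\varepsilon$ of order $\log^{-3}m$ and $d=O(\log^6m)$ for which Problem 2 on $\mathcal F_2$ with $Y=\mathbb R^m$ requires at least $m/\log^7m$ calls. At that accuracy, $O(m\log^6m)$ calls suffice.*

*Proof.* Let $D=3$ if $n=2$, and $D=2$ if $n=3$. Put $t=\lfloor(20\varepsilon)^{-2/D}\rfloor$. Index the coordinates of $X$ by the sets $J\subset\{1,\dots,t\}$ with $1\le|J|\le D$. Then $d\le t^D\le\varepsilon^{-2}$.

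All our random vectors will have the form

$$\xi=(b_J\sigma^J)_J,\qquad b_J^2\le12\varepsilon t^{-|J|/2},\tag{5}$$

with constants $b_J$ and a uniform sign vector $\sigma$. Such a vector lies in $U$, since

$$|\xi|^2\le12\varepsilon\bigl(1+\tfrac12+\tfrac16\bigr)t^{D/2}\le1 .$$

Put $p=\sqrt t/400$, which is at least $2$ for small $\varepsilon$. For a unit vector $v$, inequality (4) gives

$$(\mathsf E|\langle\xi,v\rangle|^p)^{1/p}\le\Bigl(12\varepsilon\sum_J400^{-|J|}v_J^2\Bigr)^{1/2}\le\sqrt{0.03\,\varepsilon}<\frac{\sqrt\varepsilon}{2e}.$$

By Markov's inequality, condition (ii) holds with $\beta=3e^{-\sqrt t/400}$.

It remains to arrange (i). Let $\sigma$ and $\tau$ be independent uniform sign vectors, and put $\zeta_j=\sigma_j\tau_j$ and $s=t^{-1/2}\sum\zeta_j$. With $e_j=\sum_{|J|=j}\zeta^J$ we have

$$s=t^{-1/2}e_1,\qquad s^2=1+2e_2/t,\qquad s^3=t^{-3/2}\bigl((3t-2)e_1+6e_3\bigr).$$

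*Case $n=2$.* These identities give $s(s-1)^2+2=\sum_Jc_J\zeta^J$. Here $c_J$ equals $(4-2/t)t^{-1/2}$, $-4/t$ or $6t^{-3/2}$ according as $|J|=1$, $2$ or $3$. Put $b_J=(3\varepsilon|c_J|/2)^{1/2}$ and

$$a_1=(b_J\sigma^J)_J,\qquad a_2=(b_J(-\sigma)^J)_J,\qquad u=(\operatorname{sign}(c_J)\,b_J\tau^J)_J .$$

These vectors have the form (5), and

$$\langle a_1,u\rangle=3\varepsilon+\tfrac32\varepsilon\,s(s-1)^2,\qquad\langle a_2,u\rangle=3\varepsilon-\tfrac32\varepsilon\,s(s+1)^2 .$$

The first product is at least $3\varepsilon$ when $s\ge0$, and the second when $s\le0$.

*Case $n=3$.* Let $a_1$ have the entries $\sqrt{6\varepsilon}\,t^{-1/4}\sigma^J$ on singletons and zero on pairs, and put $a_2=-a_1$. Let $a_3$ have the entries $\sqrt{12\varepsilon/t}\,\sigma^J$ on pairs and zero on singletons. Let $u$ have the entries $\sqrt{6\varepsilon}\,t^{-1/4}\tau^J$ on singletons and $-\sqrt{12\varepsilon/t}\,\tau^J$ on pairs. These vectors have the form (5). The three products $\langle a_k,u\rangle$ are $6\varepsilon s$, $-6\varepsilon s$ and $6\varepsilon(1-s^2)$, and the largest of them is at least $3\varepsilon$.

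In both cases the event in (i) is empty. Apply Proposition 4 with $m=\lfloor1/(20\beta)\rfloor$. Since $\sqrt t$ has order $\varepsilon^{-1/D}$ and $l=O(\varepsilon^{-2}\log(1/\varepsilon))$, we obtain (2).

If instead $m$ is given, take $n=2$, $t=\lceil(400\log(60m))^2\rceil$ and $\varepsilon=t^{-3/2}/20$. Then $m\le1/(20\beta)$, $d\le t^3$ and $l=O(\log^6m\,\log\log m)$. This gives the lower bound $m/\log^7m$. Minimizing the coordinates separately by Proposition 1 takes at most $m(\varepsilon^{-2}+1)=O(m\log^6m)$ calls. ∎

We can now state the consequence for reductions. Suppose that Problem 2 on $\mathcal F_2$ is reduced to at most $M$ programs of class $\mathcal F_1$, in any spaces, each to be solved with accuracy $1/M$. Suppose that each call to an auxiliary program costs at most $M$ calls to $F$, and that at most $M$ further calls are made. By §1, the total is $O(M^4)$. Hence $M\ge\exp(c\varepsilon^{-1/3})$ for small $\varepsilon$. If the answer must consist of two points, then $M\ge\exp(c\varepsilon^{-2})$.

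**4.** When there are many limiting factors, the order of $\log N_2(n,\varepsilon)$ can be found exactly.

**Proposition 6.** *If $\varepsilon$ is small and $n\ge2/\varepsilon$, then $N_2(n,\varepsilon)\ge(n\varepsilon)^{c/\varepsilon}$.*

*Proof.* Put $L=\lfloor(6\varepsilon)^{-2}\rfloor$, $\theta=\lceil\frac15\log(n\varepsilon)\rceil$ and $d=\theta L$. For small $\varepsilon$ we have $L\ge1/(40\varepsilon^2)$. Let $u,a_1,\dots,a_n$ be independent and uniform in $d^{-1/2}\{-1,1\}^d$.

A sum of $L$ random signs has second moment $L$ and fourth moment at most $3L^2$. By symmetry and the Paley–Zygmund inequality, it is at least $\sqrt L/2$ with probability at least $3/32>1/11$. Split the coordinates into $\theta$ blocks of length $L$. Given $u$, the independent events $\langle a_k,u\rangle\ge1/(2\sqrt L)$ then have probability at least $11^{-\theta}$ each.

We have $1/(2\sqrt L)\ge3\varepsilon$ and $11^\theta\le11\sqrt{n\varepsilon}$. The probability in (i) is therefore at most

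$$\exp(-n11^{-\theta})\le\exp\bigl(-\sqrt{n\varepsilon}/(11\varepsilon)\bigr)\le(n\varepsilon)^{-1/(11\varepsilon)}.$$

By Hoeffding's inequality, the probabilities in (ii) are at most $ne^{-d\varepsilon/8}$. Thus Proposition 4 applies with

$$\beta=n(n\varepsilon)^{-1/(1600\varepsilon)},\qquad m=\lfloor1/(20\beta)\rfloor .$$

Both $\log n$ and $\log l$ are $O(\log(n\varepsilon)\log(1/\varepsilon))$. For small $\varepsilon$ this is negligible in comparison with $\varepsilon^{-1}\log(n\varepsilon)$, uniformly in $n$. ∎

Since $n\varepsilon\ge\sqrt n$ for $n\ge\varepsilon^{-2}$, the lower bound in (3) follows.

For the upper bound we need a small set that comes close to every convex set of large measure. The weak net theorems [11, Theorem 7.3] and [12, Theorem 3.4] provide such sets independently of the dimension. The better of their bounds is $\delta^{-O(1/\varepsilon^2)}$ in the notation below, whereas we need the exponent $1/\varepsilon$. The use of random hyperplanes for this saving is suggested by Rothvoss's proof [13] of Lovett's bound for matrices of low rank. The counting of tuples at the end goes back to [14].

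**Proposition 7.** *Let $\nu$ be a finitely supported probability measure on $U$, and let $0<\delta,\varepsilon\le1/2$. There is a set $W\subset U$ with $|W|\le\delta^{-C/\varepsilon}$ such that $\operatorname{dist}(W,S)\le2\varepsilon$ for every convex set $S$ with $\nu(S)\ge\delta$.*

*Proof.* Write $b(\mu)$ for the barycenter of $\mu$. For $z\in U$ put $\hat z=(z,\sqrt{1-|z|^2})$ and $h(z)=\operatorname{sign}\langle g,\hat z\rangle$, where $g$ is a standard Gaussian vector in $\mathbb R^{d+1}$. Grothendieck's identity reads

$$\mathsf E\,h(z)h(z')=\tfrac2\pi\arcsin\langle\hat z,\hat z'\rangle .$$

The Taylor coefficients of $\arcsin y-y$ are nonnegative, and the powers of an inner product are positive semidefinite kernels. For finitely supported probability measures $\mu$ and $\mu'$, we therefore have

$$\mathsf E\Bigl(\int h\,d\mu-\int h\,d\mu'\Bigr)^2\ge\tfrac2\pi|b(\mu)-b(\mu')|^2 .\tag{6}$$

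Put $p=\lceil12/\varepsilon\rceil$ and $t=\lceil p\log_2(1/\delta)\rceil+1$. Let $h_1,\dots,h_t$ be independent copies of $h$, and put $\varphi_j=\prod_{i\le j}(1+h_i/2)$, with $\varphi_0=1$. Let $\nu_j$ be the probability measure proportional to $\varphi_j\nu$. Define the random set

$$Z=\{b(\nu_0),\dots,b(\nu_{t-1})\}\subset U .$$

*A single set $S$.* Fix a convex $S$ with $\nu(S)\ge\delta$, and let $\rho_j$ be $\nu_j$ conditioned on $S$. Let $E_j$ be the event that $|b(\rho_i)-b(\nu_i)|>\varepsilon$ for all $i<j$. The event $E_{j+1}$ is determined by $h_1,\dots,h_j$. Condition on these functions, assume that $E_{j+1}$ holds, and put $\Delta=\int h_{j+1}\,d\rho_j-\int h_{j+1}\,d\nu_j$. Then

$$\frac{\nu_{j+1}(S)}{\nu_j(S)}=1+\frac{\Delta}{2+\int h_{j+1}\,d\nu_j}.$$

This ratio is positive, and it is at least $1+\Delta/3$ when $\Delta\ge0$. The law of $\Delta$ is symmetric. By (6), the conditional mean of the $p$th power of the ratio is at least

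$$\binom p2\frac{\mathsf E\Delta^2}{18}\ge\frac{p(p-1)\varepsilon^2}{18\pi}\ge2 .$$

Since $\nu_j(S)\le1$, the numbers $y_j=2^{-j}\mathsf E[1_{E_j}\nu_j(S)^p]$ satisfy $y_{j+1}\ge y_j-\mathsf P(E_j\setminus E_{j+1})$. Also $y_0\ge\delta^p$ and $y_t\le2^{-t}\le\delta^p/2$. Summing over $j$ gives

$$\mathsf P\bigl(|b(\rho_j)-b(\nu_j)|\le\varepsilon\text{ for some }j<t\bigr)\ge\delta^p/2 .\tag{7}$$

*Replacing $S$ by a sample.* Put $K=\lceil8\cdot9^t\varepsilon^{-2}\rceil$. Draw $A=(z_1,\dots,z_K)$ from the product measure $\rho_0^K$, independently of the $h_i$. Fix the $h_i$ and an index $j$. The vectors $\varphi_j(z_i)(z_i-b(\rho_j))$ are independent, have mean zero, and have norm at most $2(3/2)^t$. Moreover $\varphi_j\ge2^{-t}$. Consequently

$$\mathsf E\,\Bigl|\frac{\sum_i\varphi_j(z_i)z_i}{\sum_i\varphi_j(z_i)}-b(\rho_j)\Bigr|^2\le\frac{4\cdot9^t}K\le\frac{\varepsilon^2}2 .$$

Thus $b(\rho_j)$ is within $\varepsilon$ of $\operatorname{conv}A$ with probability at least $1/2$. Together with (7), this gives

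$$\mathsf P(\operatorname{dist}(Z,\operatorname{conv}A)\le2\varepsilon)\ge2\gamma,\qquad\gamma=\delta^p/8 .\tag{8}$$

*All sets $S$ at once.* Call a tuple $A\in(\operatorname{supp}\nu)^K$ *good* if $\operatorname{dist}(Z,\operatorname{conv}A)\le2\varepsilon$ with probability at least $\gamma$ over $Z$. This notion does not depend on $S$. By (8), the good tuples have $\rho_0^K$-measure at least $\gamma$. Hence the good tuples in $S^K$ have $\nu^K$-measure at least $\gamma\delta^K$.

Let $W$ be the union of $M$ independent copies of $Z$, where $M$ is the least integer with $e^{-\gamma M}<\gamma\delta^K$. The good tuples with $\operatorname{dist}(W,\operatorname{conv}A)>2\varepsilon$ have expected $\nu^K$-measure at most $e^{-\gamma M}$. Fix a $W$ for which their measure is less than $\gamma\delta^K$.

For every convex $S$ with $\nu(S)\ge\delta$ there is then a tuple $A\in S^K$ with $\operatorname{dist}(W,\operatorname{conv}A)\le2\varepsilon$, and $\operatorname{conv}A\subset S$. Finally, $t$, $K$ and $1/\gamma$ are all $\delta^{-O(1/\varepsilon)}$, so the same is true of $|W|\le tM$. ∎

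We combine this with a weighted list of hypotheses, a device from the theory of learning with partial feedback [15].

**Proposition 8.** *If $n\ge2$ and $0<\varepsilon\le1/2$, then $N_2(n,\varepsilon)\le n^{C/\varepsilon}$.*

*Proof.* The method keeps a finite weighted list of tuples $(z_1,\dots,z_n)\in U^n$. Initially the list consists of the zero tuple with weight $1$.

In each round, let $\nu$ be the law of a uniformly chosen entry of a tuple drawn in proportion to the weights. By Proposition 7, there is a set $W$ of size $(2n)^{O(1/\varepsilon)}$ that comes within $\varepsilon/2$ of every convex set of $\nu$-measure at least $1/(2n)$. Call at all points of $W$, and stop if $W$ is an answer.

Otherwise choose $q$ with $f_q>\varepsilon$ on $W$. The calls supply subgradients $g_x$ of $f_q$ with $|g_x|\le1$. The method therefore knows the function

$$\psi(z)=\max_{x\in W}\bigl(f_q(x)+\langle g_x,z-x\rangle\bigr).$$

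It is convex and 1-Lipschitz, it minorizes $f_q$, and it exceeds $\varepsilon$ on $W$. Hence the convex set $S=\{\psi\le\varepsilon/2\}$ is at distance greater than $\varepsilon/2$ from $W$, and so $\nu(S)<1/(2n)$. The tuples having an entry in $S$ thus carry less than half of the total weight.

Replace each of the other tuples by $n$ new ones. The $k$th new tuple is obtained by making an $\varepsilon/2$-step for $\psi$ from the $k$th entry, and it receives $1/(2n)$ of the old weight. This requires no calls. It multiplies the total weight by at most $3/4$.

Let $x_1^*,\dots,x_n^*$ form a generalized solution, with repetitions if necessary. We follow one tuple through the rounds, starting from the zero tuple. Whenever it is replaced, we pass to its $k$th successor, where $k$ is chosen so that $f_q(x_k^*)=0$.

By Proposition 1, each replacement decreases $\sum|z_k-x_k^*|^2$ by more than $\varepsilon^2/4$. The sum is initially at most $n$, so there are at most $4n\varepsilon^{-2}$ replacements. After $R$ unsuccessful rounds, comparing the weight of this tuple with the total weight gives

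$$(2n)^{-4n/\varepsilon^2}\le(3/4)^R .$$

Hence $R\le14n\varepsilon^{-2}\log(2n)$, and the number of calls is at most $(R+1)(2n)^{O(1/\varepsilon)}\le n^{C/\varepsilon}$. ∎

This completes the proof of (3). For two limiting factors, Propositions 3, 5 and 8 show that admitting extra points in the answer lowers the logarithm of the cost from order $\varepsilon^{-2}$ to an order between $\varepsilon^{-1/3}$ and $\varepsilon^{-1}$. The exact order remains open.

#### BIBLIOGRAPHY

1. S. S. Kutateladze and M. M. Fel'dman, *Lagrange multipliers in vector optimization problems*, Dokl. Akad. Nauk SSSR 231 (1976); English transl. in Soviet Math. Dokl. 17 (1976).
2. A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
3. B. Kretzu, K. Ullrich and Y. Efroni, *Simple optimizers for convex aligned multi-objective optimization*, arXiv:2509.05811.
4. L. Ding, Z. Chen, X. Wang and W. Yin, *Efficient algorithms for sum-of-minimum optimization*, arXiv:2402.07070.
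5. X. Lin, Y. Liu, X. Zhang, F. Liu, Z. Wang and Q. Zhang, *Few for many: Tchebycheff set scalarization for many-objective optimization*, arXiv:2405.19650.
6. N. Megiddo, *On the complexity of some geometric problems in unbounded dimension*, J. Symbolic Comput. 10 (1990), 327.
7. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, Adv. Neural Inf. Process. Syst. 32 (2019).
8. R. O'Donnell, *Analysis of Boolean functions*, Cambridge Univ. Press, 2014, Chapters 9 and 10.
9. M. Bădoiu, S. Har-Peled and P. Indyk, *Approximate clustering via core-sets*, Proc. 34th ACM Sympos. Theory of Computing (2002), 250.
10. J. Matoušek, *A lower bound for weak ε-nets in high dimension*, Discrete Comput. Geom. 28 (2002), 45.
11. K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, *Theorems of Carathéodory, Helly, and Tverberg without dimension*, Discrete Comput. Geom. 64 (2020), 233; arXiv:1806.08725.
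12. S. Har-Peled and E. W. Robson, *No-dimensional Tverberg partitions revisited*, arXiv:2306.01678.
13. T. Rothvoss, *A direct proof for Lovett's bound on the communication complexity of low rank matrices*, preprint, 2014.
14. N. Alon, I. Bárány, Z. Füredi and D. J. Kleitman, *Point selections and weak ε-nets for convex hulls*, Combin. Probab. Comput. 1 (1992).
15. P. Auer and P. M. Long, *Structural results about on-line learning models with and without queries*, Machine Learning 36 (1999), 147.
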